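\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{csquotes}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{How Long Should the List Be?:\\ The Exact Region of Complementarity in the Mallows Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm ranks $n$ items and shows its top $k$ to a human, who chooses one according to her own independent ranking. Donahue, Gollapudi and Kollias proved that under Mallows noise this pair finds the best item more often than either agent alone, provided that $k=2$ and the agents are equally accurate. For unequal accuracies they treated $n=3$. We settle the question for every $n$ and every pair of accuracies. Our main theorem shows that the probability of success is always \emph{unimodal} in $k$, and that some list length beats both agents if and only if two explicit inequalities hold. For equally accurate agents, every $k$ from $2$ to $n-1$ is a strict improvement, and the best length is $(2+o(1))\sqrt{\tanh(n\phi/2)/\phi}$ as $n$ grows and the accuracy $\phi$ shrinks, at any relative rate. With many items, a more accurate human can gain from a weaker algorithm exactly when its limiting success probability exceeds the \emph{square} of hers. Finally, when both agents are noisy, a list of the right length is asymptotically as good as any other way of combining the two rankings.
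\end{abstract}

\section{Introduction}

We start from an example.
\begin{displayquote}
Noor repairs industrial pumps, and has to decide which of $n$ possible faults has stopped one of them. A diagnostic program ranks the faults using sensor logs, while Noor ranks them from what she sees and hears on site. The program displays its $k$ leading candidates, and Noor acts on the one she finds most plausible. She may be much better at this than the program, or much worse. Is there a $k$ for which the two together are right more often than the better of them? If there is, how should it be chosen?
\end{displayquote}

This model is due to Donahue, Gollapudi and Kollias \cite{dgk}. Their main theorem says that the answer is yes for independent Mallows rankings of equal accuracy, with $k=2$. The proof pairs each outcome in which the human corrects the algorithm with one in which she wrongly overrules it, and compares the two probabilities. The comparison uses both the equality of the accuracies and the length of the list. It leaves open which pairs of agents can benefit when $n>3$, and which $k$ is best.

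We answer these questions by determining the shape of the whole curve of performance against $k$. Adding an item to the list may bring in the best item, and it may also bring in a distraction. We prove that the ratio of the expected loss to the expected gain strictly increases with $k$, whatever the two accuracies are. The curve therefore has a single peak, and its first and last steps decide whether the peak lies in the interior.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets out the model. Section \ref{sec:prelim} develops our tools, which concern the overlap between the tops of the two rankings. Section \ref{sec:main} states the main theorem. Section \ref{sec:equal} applies it to equal accuracies and locates the best $k$, and Section \ref{sec:unequal} describes the region of unequal accuracies in which collaboration can help. Section \ref{sec:size} measures how large the benefit is, and Section \ref{sec:discussion} lists questions that remain. Complete proofs of all results are in Appendix \ref{app:proofs}.

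\section{Related work}\label{sec:related}

The goal of \emph{complementarity}, that a team should outperform each of its members, comes from Bansal et al.\ \cite{bansal}. The work closest to ours is \cite{dgk}. Besides the theorem above, it computes the conditions for complementarity when $n=3$ and $k=2$, and shows that they favor a more accurate human over a more accurate algorithm. Longer lists are examined there by simulation. We borrow its device of weighing good events against bad events, although we do not compare them one pair at a time.

Song, Shahkar, Donahue and Ray Chaudhury \cite{song} extend the same protocol to agents whose central rankings differ, and ask which algorithm best serves one human or a population. Donahue, Immorlica and Lucier \cite{dil} study selection from a noisy ranking with side information, and Kleinberg and Raghavan \cite{kr} use Mallows rankings to study competing firms. Straitouri et al.\ \cite{straitouri} choose the sets shown to an expert by conformal prediction. To our knowledge, neither unimodality in $k$ nor the region of complementarity for $n>3$ was known.

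The protocol also appears in Khovanova and Klain \cite{kk}, where two people with uniformly random preferences want an item of small total rank. Their best list length is about $\sqrt{2n}$. Our objective is different, but Theorem \ref{thm:length} gives the same value in the nearly uniform regime $n\phi\to0$. For the Mallows model itself, D\'esir, Goyal, Jagabathula and Segev \cite{desir} compute the probability of choosing an item from a fixed set, and Jin \cite{jin} finds the limiting empirical measure of a product of two independent Mallows permutations. We need monotonicity statements for such a pair of permutations at every finite $n$. One ingredient is a standard half-plane argument from the theory of stable polynomials (see Wagner \cite{wagner}), which we run through an identity used by Marcus and Lopes \cite{ml}.

\section{Models and notation}\label{sec:model}

\subsection{Human-algorithm collaboration model}
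There are $n\ge3$ items $x_1,\dots,x_n$, listed from best to worst. The algorithm draws a ranking $\pi^a$ and presents its first $k$ items. The human draws a ranking $\pi^h$ and picks the presented item that she ranks highest. Let $P_k$ be the probability that she picks $x_1$. The algorithm alone succeeds with probability $p_a=P_1$, and the human alone with probability $p_h=P_n$. A length $k$ is \emph{complementary} if $P_k>\max(p_a,p_h)$.

We call the $m=n-1$ items other than $x_1$ \emph{rivals} and number them $1,\dots,m$, so that rival $\ell$ is $x_{\ell+1}$. Let $S_r$ be the set of the algorithm's first $r$ rivals, and $T_j$ the set of the human's first $j$ rivals.

\subsection{Assumptions}
We work in the unanchored setting of \cite{dgk}: the rankings are independent, both are centered on the true order, and the human's ranking does not depend on $k$. We assume no relation between the two accuracies unless one is stated.

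\subsection{Noise model}
In the Mallows model \cite{mallows} with accuracy $\phi>0$, a ranking has probability proportional to $q^{\text{number of inversions}}$, where $q=e^{-\phi}$. The agents have accuracies $\phi_a$ and $\phi_h$, and we write
\[
a=e^{-\phi_a},\qquad h=e^{-\phi_h},\qquad [N]_q=1+q+\dots+q^{N-1}.
\]
We use three standard facts about a Mallows ranking of items $1,\dots,N$. Each follows by splitting the count of inversions into parts.
\begin{itemize}
\item[(M1)] Item $i$ is first with probability $q^{i-1}/[N]_q$, and last with probability $q^{N-i}/[N]_q$. Given the first item, the order of the others is Mallows.
\item[(M2)] The best item has exactly $j$ items above it with probability $q^j/[N]_q$. This number is independent of the order of the other items, which is Mallows. The same holds for the number of items below the worst item.
\item[(M3)] The first $r$ items form the set $S$ with probability proportional to $\prod_{\ell\in S}q^\ell$. Given $S$, their order is Mallows.
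\end{itemize}
In particular, $p_a=1/[n]_a$ and $p_h=1/[n]_h$.

\section{Preliminary tools: good and bad events at every length}\label{sec:prelim}

We first track what happens when the list grows by one item and the two rankings stay fixed.

\begin{defin}
Let $1\le k\le n-1$. The \emph{good event at $k$} is that $x_1$ is picked from the list of length $k+1$ but not from the list of length $k$. The \emph{bad event at $k$} is that $x_1$ is picked from the list of length $k$ but not from the list of length $k+1$. We set
\[
R_k=\frac{\Pr[\text{bad event at }k]}{\Pr[\text{good event at }k]}.
\]
\end{defin}

Thus $P_{k+1}-P_k$ has the sign of $1-R_k$. Both events can be described through the overlap of $S_r$ and $T_j$, in which the two agents play symmetric roles.

\begin{defin}
For $0\le r,j\le m$, let $D(r,j)=\Pr[S_r\cap T_j=\emptyset]$. For $r\ge1$, let $J_r$ be the least $j$ with $S_r\cap T_j\ne\emptyset$, so that $\Pr[J_r>j]=D(r,j)$ and $1\le J_r\le n-r$. For $r,j\ge1$ with $r+j\le n$, the \emph{exchange rate} is
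\[
\rho(r,j)=\frac{(a^{-r}-1)\,\big(D(r-1,j)-D(r,j)\big)}{(h^{-j}-1)\,\big(D(r,j-1)-D(r,j)\big)}.
\]
\end{defin}

The exchange rate compares the effect of one more rival from the algorithm with that of one more rival from the human. Lemma \ref{lem:average} shows that $R_k$ is, up to a constant, an average of exchange rates.

\begin{lemma}\label{lem:average}
Let $\nu_k$ be the distribution on $\{1,\dots,n-k\}$ with $\nu_k(j)$ proportional to $[j]_h\Pr[J_k=j]$. Then
\[
R_k=\frac{1-h}{1-a}\sum_{j=1}^{n-k}\nu_k(j)\,\rho(k,j).
\]
\end{lemma}

Lemma \ref{lem:monotone} controls both the weights and the terms in this average. It is the technical core of the paper.

\begin{lemma}\label{lem:monotone}
For all $\phi_a,\phi_h>0$:
\begin{enumerate}
\item[(a)] For $1\le j\le m$, the ratio $D(r,j)/D(r,j-1)$ is nonincreasing in $r$ on $0\le r\le n-j$.
\item[(b)] The exchange rate $\rho(r,j)$ is strictly increasing in $r$ and strictly decreasing in $j$.
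\end{enumerate}
\end{lemma}

\begin{example}
Take $n=3$ and $a=h=q$. The agents have the same first rival with probability $(1+q^2)/(1+q)^2$, so $\nu_1(1):\nu_1(2)=(1+q^2):2q(1+q)$. The exchange rates are
\[
\rho(1,2)=\frac{1+q}{2}\ <\ \rho(1,1)=1\ <\ \rho(2,1)=\frac2{1+q}.
\]
Lemma \ref{lem:average} gives $R_1=\frac{1+q+3q^2+q^3}{1+2q+3q^2}<1$ and $R_2=\frac2{1+q}>1$. The second item on the list helps, and the third hurts.
\end{example}

\section{Complementarity for all accuracies}\label{sec:main}

To state the main theorem we need the classical probability that the human ranks $x_1$ above rival $\ell$:
\begin{equation}\label{eq:w}
w_\ell=\frac{\ell+1}{1-h^{\ell+1}}-\frac{\ell}{1-h^{\ell}}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider independent Mallows rankings with any $n\ge3$ and any $\phi_a,\phi_h>0$.
\begin{enumerate}
\item[(a)] We have $R_1<R_2<\dots<R_{n-1}$. Hence, if $k^*$ is the least $k$ with $R_k\ge1$ (or $n$ if there is none),
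\[
P_1<P_2<\dots<P_{k^*}\ \ge\ P_{k^*+1}>\dots>P_n .
\]
\item[(b)] The complementary lengths form an interval. This interval is nonempty if and only if both
\begin{align}
\sum_{\ell=1}^{n-1}a^{\ell-1}\big((1+a)w_\ell-1\big)&>0, \tag{A}\label{eq:A}\\
\sum_{\ell=1}^{n-1}h^{\ell-1}\big(h\,a^{-\ell}-1\big)&>0. \tag{H}\label{eq:H}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Increasing $k$ changes the average in Lemma \ref{lem:average} in two ways. Every term grows, by Lemma \ref{lem:monotone}(b). The weights move toward smaller $j$, by Lemma \ref{lem:monotone}(a), and those are the larger terms. This gives (a). Conditions \eqref{eq:A} and \eqref{eq:H} are the inequalities $R_1<1$ and $R_{n-1}>1$ written out.
\end{proof}

The theorem gives a short test. If showing two items does not beat the algorithm alone, then no list does. If removing the algorithm's last item does not help the human, then no amount of filtering does. If both steps help, a single length beats both agents at once. For $n=3$, conditions \eqref{eq:A} and \eqref{eq:H} reduce to the two inequalities derived in the appendix of \cite{dgk}.

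\subsection{Equal accuracy}\label{sec:equal}

By Theorem \ref{thm:main}(a), an interior length $k$ has $P_k>P_1$ if $k\le k^*$, and $P_k>P_n$ otherwise. This gives the following corollary, which contains the main theorem of \cite{dgk} as the case $k=2$, $\phi_a=\phi_h$.

\begin{corollary}\label{cor:equal}
For every $2\le k\le n-1$, we have $P_k>\min(p_a,p_h)$. If $\phi_a=\phi_h$, every such $k$ is complementary.
\end{corollary}

We can also locate the peak. For noisy agents and many items it is far from $k=2$.

\begin{theorem}\label{thm:length}
Let $\phi_a=\phi_h=\phi$. As $n\to\infty$ and $\phi\to0$, at any relative rate, every optimal list length is
\[
(2+o(1))\sqrt{\frac{\tanh(n\phi/2)}{\phi}}.
\]
\end{theorem}

The best length is therefore about $\sqrt{2n}$ when $n\phi\to0$, and about $2/\sqrt\phi$ when $n\phi\to\infty$.

\begin{proof}[Proof sketch]
With $\delta=\frac\phi2\coth\frac{n\phi}2$, the variable $J_k$ is nearly exponential with rate $\delta k$, so $\nu_k$ has mean about $2/(\delta k)$. Also $\rho(k,j)-1$ is nearly proportional to $k-j$. So $R_k$ crosses $1$ where $k\approx2/(\delta k)$, and Theorem \ref{thm:main} rules out any other crossing.
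\end{proof}

\subsection{Unequal accuracy}\label{sec:unequal}

Let $\mathcal C_n$ be the set of pairs $(\phi_a,\phi_h)$ for which some length is complementary. Its shape can be read from \eqref{eq:A} and \eqref{eq:H}.

\begin{corollary}\label{cor:region}
The regions $\mathcal C_n$, $n\ge3$, have the following properties.
\begin{enumerate}
\item[(a)] For each $\phi_a$, the values $\phi_h$ with $(\phi_a,\phi_h)\in\mathcal C_n$ form an open interval that contains $\phi_a$ and has both endpoints in $(0,\infty)$.
\item[(b)] We have $\mathcal C_n\subseteq\mathcal C_{n+1}$. A pair with $\phi_h\ge\phi_a$ lies in $\mathcal C_n$ for all large $n$ if and only if
\[
1-e^{-\phi_a}>\big(1-e^{-\phi_h}\big)^2.
\]
\item[(c)] If $\phi_1>\phi_2$ and $(\phi_1,\phi_2)\in\mathcal C_n$, then $(\phi_2,\phi_1)\in\mathcal C_n$. The converse fails for every $n$.
\end{enumerate}
\end{corollary}

An agent acting alone succeeds with probability tending to $1-e^{-\phi}$ as $n\to\infty$, so the condition in (b) is the limiting form of $p_a>p_h^2$. This allows wide gaps in accuracy. For instance, given enough items, a human with $\phi_h=0.1$ can gain from an algorithm with $\phi_a=0.01$. Part (c) extends to all $n$ the asymmetry of the region that \cite{dgk} found for three items. If two agents can achieve complementarity in either order, they can do so with the more accurate one choosing last.

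\section{Size of the benefit}\label{sec:size}

A list is only one way to combine two rankings. Voting and repeated exchanges are among the alternatives raised in \cite{dgk}. Call a possibly randomized rule that maps $(\pi^a,\pi^h)$ to an item \emph{label-blind} if renaming the items in its input renames its output in the same way. This excludes rules such as \enquote{always answer $x_1$}, and it includes the list protocol for every $k$. Our benchmark is
\[
p_*=1/[n]_{ah},
\]
the success probability of a single agent of accuracy $\phi_a+\phi_h$.

\begin{theorem}\label{thm:size}
For all $n\ge3$ and $\phi_a,\phi_h>0$, every label-blind rule picks $x_1$ with probability at most $p_*$. The list of length $k=1+\lfloor\sqrt{p_*}/p_a\rfloor$ achieves
\[
P_k\ge p_*\,(1-\sqrt{p_*})^5.
\]
\end{theorem}

When the task is hard, in the sense that $p_*\to0$, a list is thus asymptotically optimal among all label-blind rules. For equal accuracies $a=h=q$ we have $p_*/p_a=(1+q)/(1+q^n)$. Collaboration between equals therefore improves the success probability by a factor of less than $2$. This constant is sharp, since the factor for the best list tends to $2$ as $\phi\to0$ and $n\phi\to\infty$.

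\section{Discussion and future work}\label{sec:discussion}

For independent Mallows rankings, performance has a single peak as a function of the length of the list, and two explicit inequalities decide whether the peak beats both agents. Our results do not cover anchoring or random utility models, and the proof of Lemma \ref{lem:monotone} relies on the geometric weights of the Mallows model. It would be interesting to know which other noise models give a single peak. We also leave open the asymptotic location of the peak for unequal accuracies, and the extension to the misaligned agents of \cite{song}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The ratio of bad to good events}

\begin{proof}[Proof of Lemma \ref{lem:average}]
We first check that $\rho$ is well defined. Let $\mathcal E$ be the event $|S_r\cap T_j|=1$, which has positive probability when $r,j\ge1$ and $r+j\le n$. On $\mathcal E$, let the common rival be the $I$th best member of $S_r$ and the $I'$th best member of $T_j$ in the true order. The difference $D(r-1,j)-D(r,j)$ is the probability that $\mathcal E$ holds and the algorithm ranks the common rival last within $S_r$. By (M3) and (M1) it equals $\E[a^{r-I}\mathbf 1_{\mathcal E}]/[r]_a$. The same reasoning applies to the human. Both differences are therefore positive, and
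\begin{equation}\label{eq:rhoprob}
\rho(r,j)=\frac{1-a}{1-h}\cdot\frac{\E[a^{-I}\mid\mathcal E]}{\E[h^{-I'}\mid\mathcal E]}.
\end{equation}

Put $G_r=\sum_{j=0}^m h^jD(r,j)$. By (M2), the human ranks $x_1$ above all of $S_r$ with probability $p_hG_r$. This event is independent of the position of $x_1$ in $\pi^a$. When that position is at most $k$, the list of length $k$ is $\{x_1\}\cup S_{k-1}$. Hence
\begin{equation}\label{eq:P}
P_k=p_ap_h[k]_a\,G_{k-1}.
\end{equation}
The good event at $k$ says that $x_1$ has position $k+1$ in $\pi^a$ and that the human prefers it to all of $S_k$. Its probability is $p_ap_ha^kG_k$. The bad event says that $x_1$ has position at most $k$ and that the human prefers it to all of $S_{k-1}$ but not to all of $S_k$. Its probability is $p_ap_h[k]_a(G_{k-1}-G_k)$. So
\[
R_k=\frac{(a^{-k}-1)(G_{k-1}-G_k)}{(1-a)\,G_k}.
\]
The difference $D(k-1,j)-D(k,j)$ vanishes unless $1\le j\le n-k$. By the definition of $\rho$,
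\[
(a^{-k}-1)(G_{k-1}-G_k)=\sum_{j=1}^{n-k}(1-h^j)\Pr[J_k=j]\,\rho(k,j).
\]
Finally, $G_k=\sum_i h^i\Pr[J_k>i]=\sum_j[j]_h\Pr[J_k=j]$. Since $1-h^j=(1-h)[j]_h$, the lemma follows.
\end{proof}

\subsection{Monotonicity of the exchange rate}

Define $c(r,j)$ by
\[
F(X,Y)=\prod_{\ell=1}^m(1+Xa^\ell+Yh^\ell)=\sum_{r,j}c(r,j)X^rY^j.
\]
This coefficient is the total weight of pairs of disjoint sets of sizes $r$ and $j$. For $r,j\ge0$ it is positive exactly when $r+j\le m$, and (M3) gives
\begin{equation}\label{eq:Dc}
D(r,j)=\frac{c(r,j)}{c(r,0)\,c(0,j)}.
\end{equation}
We write $e_i$ for the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=0$, and $z_{-\ell}$ for the vector $z$ without its $\ell$th entry. We use the following form of Newton's inequalities: if $\mu$ has positive entries, then $e_{i-1}(\mu)/e_i(\mu)$ is nondecreasing in $i$.

\begin{lemma}\label{lem:interlace}
Fix $1\le j\le m$, and put $f_r=c(r,j-1)/c(0,j-1)$ and $g_r=c(r,j)/c(0,j)$. Then $f_r/g_r$ is nondecreasing on $0\le r\le m-j$. Moreover,
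\[
\gamma_r=\frac{f_r-g_r}{g_{r-1}}
\]
is nonincreasing on $1\le r\le n-j$, and $\gamma_r\ge a^m$.
\end{lemma}

\begin{proof}
\textbf{A half-plane property.} Suppose $z_1,\dots,z_N$ have negative imaginary parts. We claim that for $1\le i\le N$ we have $e_i(z)\neq0$ and $\operatorname{Im}\big(e_{i-1}(z)/e_i(z)\big)>0$. This is clear for $i=1$. For $i\ge2$, the identities $ie_i(z)=\sum_\ell z_\ell e_{i-1}(z_{-\ell})$ and $e_{i-1}(z)=e_{i-1}(z_{-\ell})+z_\ell e_{i-2}(z_{-\ell})$ give
\[
\frac{i\,e_i(z)}{e_{i-1}(z)}=\sum_{\ell=1}^N\left(\frac1{z_\ell}+\frac{e_{i-2}(z_{-\ell})}{e_{i-1}(z_{-\ell})}\right)^{-1}.
\]
By induction on $i$, all denominators are nonzero and each expression in parentheses has positive imaginary part. The sum thus has negative imaginary part, which proves the claim.

\textbf{Partial fractions.} Let $f(X)=\sum_rf_rX^r$ and $g(X)=\sum_rg_rX^r$. Their degrees are $d+1$ and $d=m-j$, and $f(0)=g(0)=1$. With $z_\ell=h^\ell/(1+Xa^\ell)$, they are positive multiples of $e_{j-1}(z)\prod_\ell(1+Xa^\ell)$ and $e_j(z)\prod_\ell(1+Xa^\ell)$ respectively. If $\operatorname{Im}X>0$, then every $\operatorname{Im}z_\ell<0$, so $g(X)\ne0$ and $\operatorname{Im}\big(f(X)/g(X)\big)>0$.

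It follows that $g$ has only real zeros. Its coefficients are positive, so $g(X)=\prod_{i=1}^d(1+\mu_iX)$ with all $\mu_i>0$. A real rational function that maps the upper half-plane into itself has only simple real poles, each with negative residue, as one sees from its leading term on a small half-circle around the pole. Expanding $f/g$ in partial fractions and using its value at $0$, we obtain
\[
\frac{f(X)}{g(X)}=1+b_0X+\sum_{i=1}^d\frac{b_iX}{1+\mu_iX},\qquad b_0,\dots,b_d\ge0.
\]
Multiplying by $g$ and comparing coefficients gives
\[
g_r=e_r(\mu),\qquad f_r-g_r=b_0\,e_{r-1}(\mu)+\sum_{i=1}^db_i\,e_{r-1}(\mu_{-i}).
\]

\textbf{Monotonicity.} For $0\le r\le d$, let $\eta_i(r)=\mu_ie_{r-1}(\mu_{-i})/e_r(\mu)\in[0,1]$. We have $1-\eta_i(r)=e_r(\mu_{-i})/e_r(\mu)$. Thus $\eta_i(d)=1$, while for $r<d$ the odds $\eta_i(r)/(1-\eta_i(r))$ equal $\mu_ie_{r-1}(\mu_{-i})/e_r(\mu_{-i})$. By Newton's inequalities, $\eta_i$ is nondecreasing. Both monotonicity claims now follow from
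\[
\frac{f_r}{g_r}=1+b_0\frac{e_{r-1}(\mu)}{e_r(\mu)}+\sum_i\frac{b_i}{\mu_i}\,\eta_i(r),
\qquad
\gamma_r=b_0+\sum_ib_i\big(1-\eta_i(r-1)\big).
\]

\textbf{Lower bound.} By (M3), $g_r=\E\big[e_r\big((a^\ell)_{\ell\notin T_j}\big)\big]$, and $f_r$ is the same expression with $T_{j-1}$. If $\tau_j$ is the human's $j$th rival, then
\[
f_r-g_r=\E\big[a^{\tau_j}e_{r-1}\big((a^\ell)_{\ell\notin T_j}\big)\big]\ge a^mg_{r-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:monotone}]
By \eqref{eq:Dc}, $D(r,j)/D(r,j-1)=g_r/f_r$. This is nonincreasing for $r\le m-j$ by Lemma \ref{lem:interlace}, and it is zero at $r=n-j$. This proves (a).

For (b), abbreviate
\[
A=a^{-r},\quad B=h^{-j},\quad s=a^n,\quad t=h^n,\quad c_0=c(r,j),\quad c_1=c(r-1,j),\quad c_2=c(r,j-1).
\]

\textbf{A linear relation.} Both $(1+X+Y)F(X,Y)$ and $(1+Xa^m+Yh^m)F(X/a,Y/h)$ equal $\prod_{\ell=0}^m(1+Xa^\ell+Yh^\ell)$. Their coefficients of $X^rY^j$ give $c_0+c_1+c_2=AB(c_0+sc_1+tc_2)$, that is,
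\begin{equation}\label{eq:shift}
(AB-1)c_0=(1-sAB)c_1+(1-tAB)c_2.
\end{equation}
The cases $j=0$ and $r=0$ read
\begin{equation}\label{eq:edge}
(A-1)c(r,0)=(1-sA)c(r-1,0),\qquad (B-1)c(0,j)=(1-tB)c(0,j-1).
\end{equation}
Multiply the numerator and denominator of $\rho(r,j)$ by $c(r,0)c(0,j)$. By \eqref{eq:Dc} and \eqref{eq:edge},
\begin{equation}\label{eq:uv}
\rho(r,j)=\frac uv,\qquad u=(1-sA)c_1-(A-1)c_0,\qquad v=(1-tB)c_2-(B-1)c_0.
\end{equation}
The second identity in \eqref{eq:edge} also shows that $\gamma_r=v/\big((B-1)c_1\big)$.

\textbf{The exchange rate in terms of $\gamma_r$.} Note that $B(1-t)(A-1)+(1-tAB)(B-1)=(1-tB)(AB-1)$. Using this and then \eqref{eq:shift},
\begin{align*}
B(1-t)u+(1-tAB)v
&=B(1-t)(1-sA)c_1+(1-tB)\big((1-tAB)c_2-(AB-1)c_0\big)\\
&=\big(B(1-t)(1-sA)-(1-tB)(1-sAB)\big)c_1\\
&=(B-1)(1-stAB)\,c_1.
\end{align*}
Dividing by $v$ gives $B(1-t)\rho(r,j)=(1-stAB)/\gamma_r-(1-tAB)$, which we rearrange as
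\[
B(1-t)\,\rho(r,j)=\left(\frac1s-1\right)-\big(1-a^{n-r}h^{n-j}\big)\left(\frac1s-\frac1{\gamma_r}\right).
\]
Fix $j$. The factor $1-a^{n-r}h^{n-j}$ is positive and strictly decreasing in $r$. By Lemma \ref{lem:interlace}, the factor $1/s-1/\gamma_r$ is nonincreasing in $r$, and it is positive because $\gamma_r\ge a^m>s$. So $\rho(r,j)$ is strictly increasing in $r$.

Exchanging the two agents swaps $(a,r)$ with $(h,j)$ and replaces $\rho$ by $1/\rho$. The argument above holds for all $a$ and $h$, so $1/\rho(r,j)$ is strictly increasing in $j$.
\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (a).} Let $1\le k\le n-2$ and $1\le j\le n-k-1$. Summation by parts gives
\[
\sum_{i\ge j}[i]_h\Pr[J_k=i]=[j]_hD(k,j-1)+\sum_{i=j}^mh^iD(k,i).
\]
The hazard rate of $\nu_k$ at $j$ is therefore
\[
\frac{\nu_k(j)}{\sum_{i\ge j}\nu_k(i)}
=\frac{[j]_h\big(1-D(k,j)/D(k,j-1)\big)}{[j]_h+\sum_{i=j}^mh^i\,D(k,i)/D(k,j-1)},
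\]
and the same formula holds for $k+1$. None of the ratios $D(k,i)/D(k,j-1)$ increases when $k$ is replaced by $k+1$. This is trivial if $D(k+1,i)=0$, and otherwise the ratio is a product of ratios covered by Lemma \ref{lem:monotone}(a). So throughout its support, $\nu_{k+1}$ has at least the hazard rate of $\nu_k$. Hence $\nu_{k+1}$ is stochastically no larger than $\nu_k$. The two halves of Lemma \ref{lem:monotone}(b) now give
\[
\sum_j\nu_{k+1}(j)\rho(k+1,j)>\sum_j\nu_{k+1}(j)\rho(k,j)\ge\sum_j\nu_k(j)\rho(k,j).
\]
By Lemma \ref{lem:average}, $R_{k+1}>R_k$. The ordering of the $P_k$ follows because $P_{k+1}-P_k$ has the sign of $1-R_k$.

\textbf{Part (b).} By (a), the lengths at which $P_k$ exceeds any given level form an interval. If $R_1\ge1$ or $R_m\le1$, the sequence $P_k$ is monotone and no length is complementary. If $R_1<1<R_m$, its maximum exceeds both $P_1$ and $P_n$. It remains to write out these two inequalities.

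By (M2), the human's order on $x_1,\dots,x_{\ell+1}$ is Mallows. Rival $\ell$ is in place $i$ among rivals $1,\dots,\ell$ with probability $h^{\ell-i}/[\ell]_h$. Given this, $x_1$ precedes it with probability $[i]_h/[\ell+1]_h$ and follows it with probability $h^i[\ell+1-i]_h/[\ell+1]_h$. So the probability $w_\ell$ that she prefers $x_1$ to rival $\ell$ satisfies
\begin{equation}\label{eq:wsum}
w_\ell=\frac{\sum_{i=1}^\ell h^{\ell-i}[i]_h}{[\ell]_h[\ell+1]_h},\qquad
1-w_\ell=\frac{h^\ell\sum_{i=1}^\ell[i]_h}{[\ell]_h[\ell+1]_h}.
\end{equation}
The first numerator is $([\ell]_h-\ell h^\ell)/(1-h)$, which confirms \eqref{eq:w}. By (M1), the algorithm's first rival is $\ell$ with probability $a^{\ell-1}/[m]_a$. Hence \eqref{eq:P} gives $P_2/P_1=(1+a)\sum_\ell a^{\ell-1}w_\ell/[m]_a$, and $R_1<1$ is equivalent to \eqref{eq:A}.

For $k=m$ we have $J_m=1$. In \eqref{eq:rhoprob} with $(r,j)=(m,1)$, the event $\mathcal E$ is certain, $I'=1$, and $I$ is the human's first rival. Therefore
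\begin{equation}\label{eq:last}
R_m=h\sum_{\ell=1}^m\frac{h^{\ell-1}}{[m]_h}\,a^{-\ell},
\end{equation}
and $R_m>1$ is equivalent to \eqref{eq:H}.
\end{proof}

\subsection{The best length for equal accuracies}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Let $a=h=q=e^{-\phi}$, $s=q^n$ and $\delta=\frac\phi2\coth\frac{n\phi}2$. Then
\[
\max(\phi/2,\,1/n)\le\delta\le\phi/2+1/n,
\]
so $\delta\to0$. The optimal lengths are $k^*$ and possibly $k^*+1$, so we must show that $k^*\sqrt\delta\to\sqrt2$. Define
\[
\psi(y)=\frac{1-q^y}y,\qquad\lambda(y)=\frac{q^y-s}{\psi(y)},\qquad N=r+j.
\]
Now $F$ depends only on $X+Y$, so $c(r,j)=\binom Nrc(N,0)$. With \eqref{eq:edge} this gives
\begin{equation}\label{eq:cequal}
c(r,j)=\frac1{r!\,j!}\prod_{i=1}^N\lambda(i)\qquad(N\le n).
\end{equation}

\textbf{The law of $J_r$.} By \eqref{eq:Dc} and \eqref{eq:cequal}, $D(r,j)=\prod_{i=1}^j\lambda(r+i)/\lambda(i)$ for $N\le m$. For $0<y<n$,
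\[
-(\log\lambda)'(y)=\frac\phi2\coth\frac{\phi(n-y)}2+\left(\frac\phi2\coth\frac{\phi y}2-\frac1y\right).
\]
The first term lies between $\delta$ and $\delta n/(n-y)$, since $\coth x$ decreases and $x\coth x$ increases for $x>0$. The second lies between $0$ and $\phi^2y/12$. The sum is thus always at least $\delta$, and it is $(1+o(1))\delta$ when $y=O(\delta^{-1/2})$. It follows that $D(r,j)\le e^{-\delta rj}$ always, and that $D(r,j)=e^{-\delta rj}+o(1)$ when $N=O(\delta^{-1/2})$.

Fix $z>0$, take $r=\lfloor z/\sqrt\delta\rfloor$, and let $V=\sqrt\delta\,J_r$. We have shown that $V$ converges in distribution to an exponential variable of rate $z$, with uniformly exponential tails.

\textbf{The exchange rate.} By \eqref{eq:cequal}, $c_0:c_1:c_2=(q^N-s):r\psi(N):j\psi(N)$. So, up to a factor common to $u$ and $v$ in \eqref{eq:uv},
\begin{align*}
u&=(1-sq^{-r})\,r\psi(N)-(q^{-r}-1)(q^N-s)\\
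&=j\big(\psi(j)-\psi(N)\big)+sq^{-r}\,r\big(\psi(r)-\psi(N)\big),
\end{align*}
where we used $q^j-q^N=N\psi(N)-j\psi(j)$. The expression for $v$ has $r$ and $j$ exchanged. Let $\kappa(y)$ be the average of $-\psi'$ over $[y,N]$. Dividing $u$ and $v$ by $rj$ gives
\[
\rho(r,j)=\frac{\kappa(j)+sq^{-r}\kappa(r)}{\kappa(r)+sq^{-j}\kappa(j)}.
\]
For $\phi N\le1$, the Taylor series of $\psi$ gives $\kappa(y)=\frac{\phi^2}2\big(1-\frac{\phi(y+N)}3+O(\phi^2N^2)\big)$. Hence, as $\phi N\to0$ and uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:rhoexp}
\rho(r,j)=1+\theta\phi\,(r-j)+O(\phi^2N^2),\qquad\theta=\frac{1+2s}{3(1+s)}\in\left[\tfrac13,\tfrac12\right].
\end{equation}
For all $j$, \eqref{eq:rhoprob} gives $q^{j-1}\le\rho(r,j)\le q^{1-r}$. Since $\phi r\to0$, we eventually have $|\rho(r,j)-1|\le\phi(j+2r)$.

\textbf{The crossing.} By Lemma \ref{lem:average}, $R_r-1$ has the sign of $\E[\Xi]$, where
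\[
\Xi=\frac\delta{\theta\phi}\,[J_r]_q\,\big(\rho(r,J_r)-1\big).
\]
Where $V$ is bounded by a fixed constant, we have $[J_r]_q=(1+o(1))J_r$. There the error term in \eqref{eq:rhoexp} contributes $O(\phi/\sqrt\delta)=o(1)$ to $\Xi$, so $\Xi=V(z-V)+o(1)$ uniformly. Everywhere we have $|\Xi|\le3V(V+2z)$, which is uniformly integrable by the tail bound. Therefore
\[
\E[\Xi]\to z\cdot\frac1z-\frac2{z^2}=1-\frac2{z^2}.
\]
So eventually $R_r<1$ if $z<\sqrt2$, and $R_r>1$ if $z>\sqrt2$. Since $R_k$ is increasing in $k$, we conclude that $k^*\sqrt\delta\to\sqrt2$.
\end{proof}

\subsection{The region of complementarity}

\begin{proof}[Proof of Corollary \ref{cor:region}]
Let $\chi(y)=y/(1-e^{-y})=\frac y2+\frac y2\coth\frac y2$. This function is strictly convex, and $\chi'$ increases from $1/2$ to $1$ on $(0,\infty)$. By \eqref{eq:w}, $w_\ell=\int_\ell^{\ell+1}\chi'(\phi_hy)\,dy$. So $w_\ell$ is strictly increasing in both $\ell$ and $\phi_h$, and it tends to $1/2$ as $\phi_h\to0$.

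\textbf{Part (a).} The sum in \eqref{eq:A} is continuous and strictly increasing in $\phi_h$, and it is negative for small $\phi_h$. In \eqref{eq:last}, raising $h$ moves the weights $h^{\ell-1}/[m]_h$ toward larger $\ell$, where $a^{-\ell}$ is larger. So $R_m$ is continuous and strictly decreasing in $\phi_h$, and it tends to $0$ as $\phi_h\to\infty$. Both conditions hold at $\phi_h=\phi_a$, by Corollary \ref{cor:equal}. This proves (a). It also shows that \eqref{eq:A} holds whenever $\phi_h\ge\phi_a$.

\textbf{Part (b).} In each of \eqref{eq:A} and \eqref{eq:H}, the factor in parentheses increases with $\ell$ and does not depend on $n$. If the sum is positive, then so is its last term, and so are all later terms. Hence $\mathcal C_n\subseteq\mathcal C_{n+1}$. For the same reason, \eqref{eq:H} holds for all large $n$ exactly when the infinite series is positive. For $h<a$ that series equals $\frac h{a-h}-\frac1{1-h}$, which is positive if and only if $1-a>(1-h)^2$. For $h=a$, this inequality is true and the pair lies in every $\mathcal C_n$.

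\textbf{Part (c).} Let $a=e^{-\phi_1}<h=e^{-\phi_2}$, and suppose only that the sum in \eqref{eq:A} is nonnegative. By \eqref{eq:wsum}, $w_\ell\le h^{-\ell}(1-w_\ell)$, strictly for $\ell\ge2$. Thus
\[
0\le\sum_{\ell=1}^ma^{\ell-1}\big(aw_\ell-(1-w_\ell)\big)<\sum_{\ell=1}^ma^{\ell-1}(1-w_\ell)(ah^{-\ell}-1).
\]
Here $1-w_\ell$ decreases in $\ell$ and $ah^{-\ell}-1$ increases. By Chebyshev's sum inequality with weights $a^{\ell-1}$, the right side is at most
\[
\frac1{[m]_a}\left(\sum_\ell a^{\ell-1}(1-w_\ell)\right)\left(\sum_\ell a^{\ell-1}(ah^{-\ell}-1)\right).
\]
So the last sum is positive, which is \eqref{eq:H} for the pair $(\phi_2,\phi_1)$. That pair also satisfies \eqref{eq:A}, because its human is the more accurate agent. Hence $(\phi_2,\phi_1)\in\mathcal C_n$.

To see that the converse fails, take $\phi_2$ to be the left endpoint of the interval in (a) for $\phi_a=\phi_1$. The sum in \eqref{eq:A} is then zero, so $(\phi_1,\phi_2)\notin\mathcal C_n$, while the argument just given shows that $(\phi_2,\phi_1)\in\mathcal C_n$.
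\end{proof}

\subsection{The size of the benefit}

\begin{proof}[Proof of Theorem \ref{thm:size}]
\textbf{Upper bound.} Exchanging the names $x_i$ and $x_{i+1}$ changes the number of inversions of any ranking by exactly one. It is therefore a bijection on pairs $(\pi^a,\pi^h)$ that multiplies each probability by at least $ah$. For a label-blind rule, this gives $\Pr[\text{pick }x_{i+1}]\ge ah\Pr[\text{pick }x_i]$. Summing over the items, $1\ge[n]_{ah}\Pr[\text{pick }x_1]$.

\textbf{Lower bound.} Let $\varepsilon=\sqrt{p_*}<1$ and $r=k-1=\lfloor\varepsilon/p_a\rfloor$. We have $p_a,p_h\le p_*\le\varepsilon$ and $p_a>1/n$, so $1\le r\le m$.

Generate the algorithm's rivals from the top using (M1). At step $i\le r$, at least $n-r$ rivals remain. If rival $\ell$ is among them, then at least $\ell-i$ better rivals remain too. So it is chosen with probability at most $a^{\ell-r}/[n-r]_a$, whatever the earlier choices were. Writing $y_+=\max(y,0)$, we get
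\[
\Pr[S_r\cap T_j=\emptyset\mid T_j]\ge\Big(1-\sum_{\ell\in T_j}\frac{a^{\ell-r}}{[n-r]_a}\Big)_+^r.
\]
Let $\tau_i$ be the human's $i$th rival. Of two rankings of the rivals that differ by exchanging places $i$ and $i+1$, the one with $\tau_i<\tau_{i+1}$ is more likely. So $\E[a^{\tau_i}]$ is nonincreasing in $i$, and it is at most $\E[a^{\tau_1}]=a[m]_{ah}/[m]_h$. By Jensen's inequality,
\begin{equation}\label{eq:Dlower}
D(r,j)\ge(1-j\Delta)_+^r\qquad\text{whenever}\quad\Delta\ge\frac{[m]_{ah}}{a^{r-1}[n-r]_a[m]_h}.
\end{equation}
Since $1-a\le p_a$ and $rp_a\le\varepsilon$, we have
\[
a^r\ge1-\varepsilon,\qquad[n-r]_a\ge[n]_a-r\ge\frac{1-\varepsilon}{p_a},\qquad[m]_h\ge[n]_h-1\ge\frac{1-\varepsilon}{p_h},\qquad[m]_{ah}\le\frac1{p_*}.
\]
We may therefore take $\Delta=p_ap_h/\big(p_*(1-\varepsilon)^3\big)$. Because $D(r,m)=0$, \eqref{eq:Dlower} forces $1/\Delta\le m$.

Next, $h^j\ge1-j(1-h)\ge1-jp_h$. So for $0\le y\le1/\Delta$ and $j=\lfloor y\rfloor$ we have $h^jD(r,j)\ge(1-p_hy)(1-\Delta y)^r$. Integrating,
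\[
G_r\ge\int_0^{1/\Delta}(1-p_hy)(1-\Delta y)^r\,dy=\frac1{\Delta k}\left(1-\frac{p_h}{\Delta(k+1)}\right)\ge\frac{1-\varepsilon}{\Delta k}.
\]
The last step uses $p_h/\Delta\le\varepsilon^2/p_a$ and $kp_a>\varepsilon$. Finally, $[k]_a\ge ka^r\ge k(1-\varepsilon)$, so \eqref{eq:P} gives
\[
P_k\ge\frac{p_ap_h(1-\varepsilon)^2}\Delta=p_*(1-\varepsilon)^5.\qedhere
\]
\end{proof}

\end{document}
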